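\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\title{Manipulating Competitions with Large Coalitions: Treewidth, Reseeding and Double Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Russell and Walsh showed that, when fair results are known, a coalition can work out in polynomial time which games to throw in a fixed single elimination cup. We extend this to every fixed competition, built from events of bounded size, whose graph has bounded treewidth. On every minor-closed class of unbounded treewidth the problem is NP-complete. Double elimination cups can be manipulated in polynomial time by coalitions of any size if losers enter the lower bracket in natural, reversed or half-swapped order, but the problem is NP-complete if the order is arbitrary. It is also NP-complete under ranked reseeding, where the ranking need not agree with the results. Finally, minimizing the number of manipulated games in a round robin is NP-hard when each game divides a fixed number $p\ge 2$ of points.
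\end{abstract}

\section{Introduction}

A rule that can be manipulated in principle may still be protected by the cost of finding the manipulation. This idea, due to Bartholdi, Tovey and Trick \cite{btt}, applies to sport as well as to elections. Russell and Walsh \cite{rw} considered a coalition of teams that knows the fair result of every game and is willing to lose on purpose. Building on an algorithm of Conitzer, Sandholm and Lang \cite{csl}, they proved that a fixed single elimination cup offers no such protection. In polynomial time, a coalition of any size can decide whether it can make a given team win or lose, and can find the fewest games to throw. For double elimination and for ranked reseeding, their algorithms need a coalition of constant size, and they left the general cases open.

We determine how far their theorem extends. A competition with a fixed schedule defines a graph, whose vertices are events of bounded size, such as games or small groups, and whose edges show where teams go next. For a cup this graph is a tree. We prove that manipulation, with the fewest thrown games, remains polynomial whenever the graph has bounded treewidth. On every minor-closed class of graphs of unbounded treewidth, it is NP-complete. The exponent of our algorithm is linear in the treewidth, and under the Exponential Time Hypothesis (ETH) it cannot be sublinear.

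We then settle both open cases. Under ranked reseeding, with a ranking that need not agree with the fair results, manipulation is NP-complete. For double elimination the answer depends on the link functions, which place the losers in the lower bracket. With $m=2^n$ teams and link functions of what we call width $w$, manipulation takes $m^{O(w)}$ time, and ETH rules out an exponent of $o(w)$. Keeping the order of the losers, reversing it and swapping its halves give $w\le4$. Arbitrary link functions make the problem NP-complete. Russell and Walsh also conjectured that their method for minimizing manipulations in a round robin extends beyond win-loss scoring. Unless P${}={}$NP, it does not extend to the model in which a game divides $p$ points, for any fixed $p\ge2$.

The closest later work is on uncertain results and on double elimination. Mattei et al.~\cite{mattei} studied coalitions in cups with probabilistic outcomes. Chaudhary, Molter and Zehavi \cite{cmz} proved that problem NP-hard and gave parameterized algorithms for an adaptive version. Our hardness results need no uncertainty. Aziz et al.~\cite{aziz} proved that it is NP-complete to decide whether some draw makes a team win a balanced cup, whereas our coalition has no control over the draw. Stanton and Vassilevska Williams \cite{sw} studied the design of link functions and the throwing of games in double elimination. Their work is described in \cite{cmz} as making manipulation polynomial under certain restrictions. We have not been able to compare those restrictions with ours, so we claim no priority for the tractability of any one link function. Our contribution there is the general bound in terms of width, together with the lower bounds.

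Two of our tools are standard. Dynamic programming on graphs of small width goes back to Bertel\`e and Brioschi \cite{bb}, and cliques were encoded in grids by Grohe, Schwentick and Segoufin \cite{gss}.

\section{Background}

There are $m$ teams. A \emph{tournament} contains one of the edges $(a,b)$ and $(b,a)$ for every two teams. If it contains $(a,b)$, we say that $a$ \emph{beats} $b$. In that case $a$ wins any game between them, unless $a$ is in the \emph{coalition} and \emph{throws} the game. A manipulation is \emph{constructive} if it makes a given team the champion, and \emph{destructive} if it stops a given team from being champion. The coalition is part of the input and may have any size.

If teams can meet twice, there are two natural conventions. In \emph{edge manipulation}, the coalition reverses some of the edges leaving its members, all games follow the new tournament, and we count reversed edges. In \emph{game manipulation}, it decides separately in each game, and we count thrown games. Any play produced by the first can be produced by the second. Outside Sect.~\ref{sec:rr}, which concerns points, our results hold under both conventions.

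Fix a constant $d\ge2$. An \emph{event} takes at most $d$ teams in numbered slots, plays at most $d^2$ games between them, and puts them in a finishing order. Its rule is a decision tree, which selects the slots that play next, and finally the order, from the results so far. A single game, a final with a possible replay and a small round robin group are all events. A \emph{fixed competition} is a sequence of events $e_1,\dots,e_N$. Each slot is filled either by a named team or by the team in a specified finishing position of an earlier event. No name or finishing position is used twice. The champion is the winner of $e_N$. The \emph{competition graph} joins two events if one fills a slot of the other. In any play, the events that one team enters form a path in this graph.

A \emph{tree decomposition} of a graph is a tree of vertex sets, called bags, such that adjacent vertices share a bag and the bags containing any one vertex form a nonempty subtree. Its width is the largest bag size minus one, and the \emph{treewidth} of the graph is the least possible width. We use the following results.
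\begin{itemize}
\item For an $N$-vertex graph of treewidth $t$, a decomposition of width at most $2t+1$ can be found in $2^{O(t)}N$ time \cite{korhonen}.
\item A minor-closed class of graphs either has bounded treewidth or contains all planar graphs \cite{rs}.
\item Under ETH, no algorithm decides whether a $q$-vertex graph has a $k$-clique in time $f(k)q^{o(k)}$ \cite{chen}. Throughout, $f$ is any computable function.
\item Clique, 3-dimensional matching \cite{karp} and 3-colouring of graphs of maximum degree four \cite{gjs} are NP-complete.
\end{itemize}

All our decision problems are in NP, since a play can be checked. In the reductions for Theorems \ref{thm:planar}, \ref{thm:reseed} and \ref{thm:dehard}, the champion is always one of two teams, $v$ or $z$. Making $v$ win is then the same as making $z$ lose, so we only discuss constructive manipulation. When $v$ can win we give an edge manipulation, and otherwise we rule out all game manipulations. This covers both conventions.

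\section{Manipulating Fixed Competitions}

\subsection{Competitions of Bounded Treewidth}

The algorithm for cups remembers one team for each subtree. In general, several teams cross between two parts of a competition, and a rematch on one side may depend on a game on the other. Both difficulties disappear if the parts are separated by a few events, since every team that appears on both sides passes through one of those events.

\begin{theorem}\label{thm:tw}
For a fixed competition whose graph has treewidth at most $t$, where $t\ge1$, we can decide whether a constructive or destructive manipulation exists, and find a smallest one, in time $Nm^{O(t)}$ for game manipulation and $2^{O(t^2)}Nm^{O(t)}$ for edge manipulation.
\end{theorem}

\begin{proof}
A \emph{scenario} for an event gives distinct teams for its slots and a permitted result for each game that its rule calls for. It determines the finishing order, and each event has $O(m^d)$ scenarios. Scenarios for adjacent events \emph{fit} if each team passed from the earlier event occupies the appropriate slot of the later one. By induction along $e_1,\dots,e_N$, the plays under game manipulation are exactly the choices of scenarios that fit on every edge.

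Take a tree decomposition of width at most $2t+1$ with at most $N$ bags, rooted at a bag containing $e_N$. For game manipulation, a \emph{state} $\alpha$ of a bag is a choice of fitting scenarios for its events, and $c(\alpha)$ is the set of games thrown in them. For edge manipulation, a state also contains a tournament on the teams that occur in its scenarios. This tournament must arise from permitted reversals, the games in the scenarios must follow it, and $c(\alpha)$ is its set of reversed edges. A bag has $m^{O(t)}$ states in the first case and $2^{O(t^2)}m^{O(t)}$ in the second. States of neighbouring bags \emph{agree} if they give the same scenario to each common event and, for edge manipulation, the same direction to each common pair of teams.

Choose a state for every bag so that all neighbours agree. Each event then has a single scenario, and these fit, so we obtain a play. For edge manipulation we must check that one tournament explains this play. The events entered by a team $a$ form a path, so the bags whose states involve $a$ form a subtree. The bags whose states involve both $a$ and $b$ are the intersection of two subtrees, and hence are connected. They therefore all direct the pair in the same way. Leaving the pairs that occur in no state unchanged, we obtain a manipulated tournament that every game follows. Conversely, any manipulation gives agreeing states whose sets $c(\alpha)$ contain only its own thrown games or reversed edges.

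It remains to minimize the size of the union of the sets $c(\alpha)$. Each element of the union occurs on a subtree of bags, and a tree has one more vertex than it has edges. The size is therefore the sum of $|c(\alpha)|$ over the bags minus the sum of $|c(\alpha)\cap c(\beta)|$ over neighbouring pairs. Its minimum on the subtree rooted at a bag $B$ in state $\alpha$ satisfies
\[
M(B,\alpha)=|c(\alpha)|+\sum_{B'\text{ child of }B}\ \min_{\beta}\bigl(M(B',\beta)-|c(\alpha)\cap c(\beta)|\bigr),
\]
where $\beta$ ranges over the states of $B'$ that agree with $\alpha$, and an empty minimum is infinite. We compute these values from the leaves up, and then minimize over the root states with an acceptable champion. Tracing back the minima gives the manipulation. The work per bag is polynomial in the number of states.\qed
\end{proof}

The polynomial solvability of cups \cite[Theorems 1, 2 and 5]{rw} is the case $t=1$. The theorem also covers competitions that combine round robins with a cup.

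\begin{example}
Suppose that groups of four are paired off. The winner of each group meets the runner-up of its partner, and the two resulting games take corresponding positions in opposite halves of a cup. The graph consists of two copies of a tree. Their roots are joined to the final, and corresponding leaves are joined to the same two groups. Keeping corresponding games together in bags gives a decomposition of width three. Manipulation is therefore polynomial for any number of groups.
\end{example}

\subsection{Competitions of Unbounded Treewidth}

We now show that a grid of single games is enough to make manipulation hard.

\begin{theorem}\label{thm:planar}
Constructive and destructive manipulation are NP-complete for fixed competitions in which every event is one game and the graph is planar. Under ETH, they cannot be decided in time $f(t)(m+N)^{o(t)}$, where $t$ is the treewidth.
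\end{theorem}

\begin{proof}
Let $F$ be a graph on $\{1,\dots,q\}$ in which we seek a $k$-clique, where $2\le k\le q$. For $1\le i\le k$ and $1\le a\le q$, create a \emph{row team} $r_{i,a}$ and a \emph{column team} $c_{i,a}$. Team $r_{i,a}$ beats $c_{j,b}$ exactly when either $i=j$ and $a=b$, or $i\ne j$ and $ab$ is an edge of $F$.

Row $i$ has a qualifying cup. Each $r_{i,a}$ with $a\ge2$ first plays its own \emph{minder}, a coalition member that beats it but loses to the other row teams. The winners and $r_{i,1}$ then play a cup, and $r_{i,1}$ loses to every other $r_{i,a}$. A row team always qualifies, since at least one reaches this cup and no remaining minder can eliminate it. If no game is thrown, $r_{i,1}$ qualifies. If only the minder of $r_{i,a}$ throws, $r_{i,a}$ qualifies. Each column has a qualifying cup of the same kind. The minders are the whole coalition.

Next comes a $k\times k$ grid of games. Game $(i,j)$ takes the winner of $(i,j-1)$, or the qualifier of row $i$ if $j=1$. It also takes the loser of $(i-1,j)$, or the qualifier of column $j$ if $i=1$. The winner of $(i,k)$ plays a new team, a \emph{judge}, which beats row teams and loses to column teams. A team $v$ plays the winner of the first judge's game, the survivor plays the winner of the second, and so on. The last survivor plays the final against $z$. Team $v$ loses to the column teams and beats all others, and $z$ beats everyone except $v$.

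If the row qualifiers win every game in the grid, then all the judges win and $v$ is champion. Otherwise, let $i$ be the first row whose qualifier loses. Only column teams enter this row from above, so a column team wins $(i,k)$ and defeats the judge. Team $v$ cannot get past it, and $z$ is champion. So $v$ can win exactly when qualifiers can be chosen so that each row qualifier beats each column qualifier. This holds exactly when $F$ has a $k$-clique.

The competition graph is a subgraph of the $k\times(k+2)$ grid with trees attached. It is planar and has treewidth at most $k$, and $m+N=O(kq)$. Both claims follow.\qed
\end{proof}

Together with the result of Robertson and Seymour \cite{rs}, the two theorems give a dichotomy.

\begin{corollary}
Let $\mathcal G$ be a minor-closed class of graphs. For fixed competitions whose graph is in $\mathcal G$, constructive and destructive manipulation take polynomial time if $\mathcal G$ has bounded treewidth, and are NP-complete otherwise.
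\end{corollary}

\section{Minimizing Manipulations in Round Robins}\label{sec:rr}

Consider a single round robin with the scoring model $S_p=\{(i,p-i)\mid 0\le i\le p\}$, where scores are integers. The fair score of each game is known, and a coalition member may give some of its points in a game to its opponent. As in \cite{rw}, a team wins if nobody has more points. Russell and Walsh show that the existence of a constructive manipulation is polynomial for these models, and that the number of manipulated games can be minimized when $p=1$. Minimization is already hard for $p=2$, which is chess scoring.

\begin{theorem}
For each fixed $p\ge2$, it is NP-complete to decide whether a team can be made to win a round robin under $S_p$ by manipulating at most a given number of games.
\end{theorem}

\begin{proof}
Let $R\subseteq X\times Y\times Z$ be an instance of 3-dimensional matching with $|X|=|Y|=|Z|=q$. Start with the teams $A=X\cup Y\cup Z\cup R\cup\{v\}$. The coalition is $X\cup R$, and it may manipulate $3q$ games to make $v$ win. Every fair score within $A$ is $p$ to $0$. Team $v$ beats the rest of $A$, and $Y\cup Z$ beats $X$. A team in $X$ beats exactly those triples that contain it. A triple beats exactly those members of $Y\cup Z$ that it contains. The other results in $A$ are arbitrary.

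We add teams to level the totals. Let $s(a,b)$ be the points that $a$ earns against $b$. Give each $a\in A$ a copy $a'$, with $s(a',b')=s(a,b)$ and $s(a,b')=s(b,a)$ for $a\ne b$. Then $a$ and $a'$ each earn $p$ points from the pair $b,b'$. Add one more team $e$, and set
\[
\bigl(s(a,a'),\,s(a,e),\,s(a',e)\bigr)=
\begin{cases}
(p,2,p)&\text{if }a\in X,\\
(0,p-1,0)&\text{if }a\in Y\cup Z,\\
(0,p,0)&\text{otherwise.}
\end{cases}
\]
With $\lambda=p|A|$, each team in $X$ has $\lambda+2$ points, each team in $Y\cup Z$ has $\lambda-1$, and all others have $\lambda$. The average is $\lambda$, and the total of $v$ cannot change. So $v$ wins exactly when every team finishes on $\lambda$.

Given a perfect matching, each of its triples $(x,y,z)$ receives two points from $x$ and gives one each to $y$ and $z$. This makes $v$ win with $3q$ manipulated games.

Conversely, suppose that $3q$ games suffice. Each member of $Y\cup Z$ is outside the coalition, so it receives exactly one point, which must come from a triple containing it. Each member of $X$ gives points in at least one game. These are $3q$ different games, so there are no others. Hence each member of $X$ gives points in just one game, and gives at least two. A triple that gives a point must also receive points, and can only do so from its own member of $X$. It therefore receives at least two, and must give one to both its member of $Y$ and its member of $Z$. The triples that give points thus cover $Y\cup Z$ exactly once and have different members of $X$. They form a perfect matching.\qed
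\end{proof}

\section{Reseeding}

Under \emph{ranked reseeding}, the $m=2^n$ teams have a fixed ranking, given separately from the tournament. In each round, the $i$th best survivor plays the $i$th worst. One thrown game can then change many later pairings. We use this to compare two complementary subsequences of a word. A word is a \emph{shuffle square} if its positions can be partitioned into two sets that spell the same word. Recognizing shuffle squares is NP-complete, as proved by Buss and Soltys \cite{bs} and by Rizzi and Vialette \cite{rv}.

\begin{theorem}\label{thm:reseed}
Constructive and destructive manipulation of a cup with ranked reseeding are NP-complete.
\end{theorem}

\begin{proof}
Given a word $s_1\cdots s_{2q}$, let $m$ be the least power of two with $m\ge64q$, and let $P=m-4q\ge60q$. From best to worst, the ranking is
\[
u_1,\dots,u_{2q},\ y_1,\dots,y_P,\ d_{2q},\dots,d_1.
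\]
The coalition consists of the teams $d_j$, and $d_j$ beats $u_i$ exactly when $s_i=s_j$. Let $z=y_1$ and $v=y_{2q+1}$. There are two kinds of \emph{traps}:
\[
y_{P/2-2a}\quad(0\le a\le 2q,\ a\ne q),\qquad y_{P/4-q-2b}\quad(1\le b\le q).
\]
The first kind have indices in $(P/4,P/2]$, and the second have indices in $[12q,P/4)$. Team $v$ loses to the traps and beats everyone else. In games not involving $v$, team $y_j$ beats every $u_i$, every $d_i$, and every $y_i$ with $i>j$. Other results are arbitrary. Since $z$ beats everyone except $v$, the champion is $v$ or $z$.

In the first round, $y_j$ meets $y_{P+1-j}$, and $y_1,\dots,y_{P/2}$ survive. Each $d_i$ meets $u_i$ and can choose the result. Let $S$ be the set of indices $i$ for which $u_i$ survives, and let $a=|S|$.

The second round has $P/2+2q$ teams, and $v$ is in position $a+2q+1$. Its opponent is in position $P/2-a$, and so is $y_{P/2-2a}$. Thus $v$ survives exactly when $a=q$. Suppose that it does. Then $y_j$ meets $y_{P/2+1-j}$, and $y_1,\dots,y_{P/4}$ survive, so the traps of the first kind are gone. Moreover, for each $k\le q$, team $u_i$ meets $d_j$, where $i$ is the $k$th smallest element of $S$ and $j$ is the $k$th smallest element of its complement. Let $b$ be the number of these games won by the teams $u_i$.

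The third round has $P/4+q$ teams, and $v$ is in position $b+2q+1$. Its opponent is $y_{P/4-q-2b}$, so $v$ survives exactly when $b=0$. In that case each remaining trap $y_{P/4-q-2b'}$ meets $y_{2q+1+2b'}$, which is better ranked and is not $v$. All traps are then eliminated, and $v$ is champion.

Hence $v$ can win exactly when some $S$ allows $a=q$ and $b=0$. The teams $u_i$ cannot throw games, so this says that $S$ and its complement spell the same word.\qed
\end{proof}

\section{Double Elimination Competitions}

Let $m=2^n$, and name the teams by the strings in $\{0,1\}^n$. For each stage $r=1,\dots,n$ and each position $x\in\{0,1\}^{n-r}$, there is an \emph{upper place} $U(r,x)$ and a \emph{lower place} $L(r,x)$. Each stage has a \emph{link function} $\pi_r$, a permutation of its positions. Team $x$ starts in $U(0,x)$.

At stage $r$, the teams in $U(r-1,x0)$ and $U(r-1,x1)$ play an \emph{upper game}. The winner takes $U(r,x)$, and the loser drops to position $y=\pi_r(x)$. If $r=1$, it takes $L(1,y)$. If $r\ge2$, the teams in $L(r-1,y0)$ and $L(r-1,y1)$ play a \emph{minor game}, whose winner plays a \emph{major game} against the dropped team for the place $L(r,y)$. Losers of minor and major games are eliminated. The two teams left after stage $n$ play the final. Our results hold whether or not the final is replayed when the lower team wins it.

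\subsection{Link Functions of Bounded Width}

For each $r$, form a graph on the places of stages $1,\dots,r$. Join each place after stage 1 to the two places that precede it in the same bracket, and join $U(s,x)$ to $L(s,\pi_s(x))$. The connected components are the \emph{sections} of stage $r$. A section has equally many upper and lower places of stage 1, since $\pi_1$ matches them. Each place of stage $r$ has $2^{r-1}$ places of stage 1 beneath it, so the same holds for stage $r$. The \emph{width} of the link functions is the largest number of upper places of stage $r$ in a section of stage $r$, over all $r$. Identity links have width one.

\begin{theorem}\label{thm:de}
For a double elimination cup with link functions of width $w$, we can decide whether a constructive or destructive manipulation exists, and find a smallest one, in $m^{O(w)}$ time. For fixed $w$, the time is $O(m^{4w})$ for game manipulation and $O(m^{6w})$ for edge manipulation.
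\end{theorem}

\begin{proof}
For each section of stage $r$, and each way of filling its places of stage $r$, we store the fewest thrown games within the section that produce this outcome. For $r=1$ a section contains a single game. For $r>1$, the section has at most $4w$ places of stage $r-1$, divided among sections of stage $r-1$. These sections share no teams or games, so their outcomes can be combined freely and their costs add. We try every filling of these places and every permitted set of results for the at most $3w$ games of stage $r$, keeping the least cost for each outcome. Stage $n$ has one section, and we finish by trying the results of the final. This takes $m^{O(w)}$ time. More precisely, stage $r$ has at most $m/2^r$ sections, each with at most $w2^r$ teams. For fixed $w$, the time is $O\bigl(\sum_r (m/2^r)(w2^r)^{4w}\bigr)=O(m^{4w})$.

For edge manipulation, we store with each team in a lower place the one team that has defeated it. Two surviving teams have met before exactly when one has defeated the other, so we can recognize every rematch. A rematch must repeat the earlier result and costs nothing. We now enumerate $6w$ teams of the section in place of $4w$.\qed
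\end{proof}

For $b=2^j$, we say that the link functions have \emph{$b$ blocks} if, for every $r$ and $x$, the bits of $x$ after the first $j$ are either all unchanged or all complemented in $\pi_r(x)$. This allows the list of losers to be cut into $b$ equal blocks, which are permuted and of which any may be reversed.

\begin{lemma}\label{lem:blocks}
Link functions with $b$ blocks have width at most $2b$.
\end{lemma}

\begin{proof}
If $n-r\le j$, stage $r$ has at most $b$ upper places. Otherwise, label each place of stages $1,\dots,r$ with bits $j+1,\dots,n-r$ of its position, identifying a string with its complement. Adjacent places have the same label, and only $2b$ upper places of stage $r$ share a label.\qed
\end{proof}

\begin{corollary}
If each link function keeps the order of the losers, reverses it, swaps its halves, or both reverses and swaps, then the width is at most four. A smallest manipulation can then be found in polynomial time for a coalition of any size.
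\end{corollary}

\subsection{Arbitrary Link Functions}

With more blocks, the upper bracket can check one family of constraints while the lower bracket checks another. Recall that a \emph{homomorphism} from a graph $H$ to a graph $F$ is a map on vertices that takes edges to edges.

\begin{lemma}\label{lem:hom}
Let $H$ have $K$ vertices, where $K$ is a power of two, and maximum degree $\Delta\ge1$. Let $F$ have $q\ge2$ vertices. In time polynomial in $m=O(4^{\Delta}Kq^2)$, we can construct a double elimination cup with $m$ teams and link functions with $8K$ blocks, together with a tournament and a coalition, such that the champion is always $v$ or $z$. Team $v$ can be made champion exactly when there is a homomorphism from $H$ to $F$.
\end{lemma}

\begin{proof}
Let $T=2\Delta+1$. Greedily partition the edges of $H$ into $2\Delta-1$ matchings, numbered $3,\dots,T$. Let $\sigma_\ell$ exchange the ends of each edge in matching $\ell$ and fix the other vertices. Let $\sigma_0$, $\sigma_1$ and $\sigma_2$ be the identity. Let $h\ge3$ be the least integer with $2^h\ge2q^2$, and let $n=3+\log_2K+(T+2)+h$.

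\smallskip\noindent\emph{The links.}
The first three bits of a position select an \emph{eighth}, numbered $0,\dots,7$. The next $\log_2K$ bits select a \emph{block}, named by a vertex of $H$. The teams of a block form $2^{T+2}$ consecutive \emph{pods} of $2^h$ teams, numbered from $0$. \emph{Row $i$} is block $i$ of eighth 0 in the upper bracket. \emph{Column $j$} is block $j$ of eighth 4 in the lower bracket. The \emph{spine} of a block consists of the positions whose remaining bits are all zero.

For $0\le\ell\le T$, the link function of stage $h+\ell+1$ exchanges block $i$ of eighth 0 with block $\sigma_\ell(i)$ of eighth 4, for every $i$, keeping the remaining bits. The losers of row $i$ at that stage thus enter column $\sigma_\ell(i)$. The link function of stage 2 exchanges eighths 2 and 3. Everything else is left fixed.

\smallskip\noindent\emph{The teams.}
Each row contains \emph{tokens} of \emph{levels} $0,\dots,T+1$. Level 0 is placed in pod 0, and level $\ell\ge1$ in pod $2^{\ell-1}$. Levels $0$, $1$ and $T+1$ have one unlabelled token each. For $2\le\ell\le T$, the tokens of level $\ell$ in row $i$ belong to column $\sigma_\ell(i)$, and each is labelled with a pair $(a,b)$ of vertices of $F$. If $\sigma_\ell(i)=i$, there is one for each pair with $a=b$. Otherwise, there is one for each ordered pair of adjacent vertices. Two labelled tokens \emph{clash} if they have the same row but different first entries, or the same column but different second entries. A token is \emph{strong} if its level is less than $T$, and \emph{weak} otherwise.

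The other teams of eighth 0 are \emph{pawns}. Each labelled token plays its first game against its own pawn, called its \emph{minder}. The minders form the coalition. The teams of eighth 1 are \emph{sweepers}, and those of eighths 2 to 7 are \emph{fillers}. Two fillers $v$ and $v'$ meet at stage 1 in eighth 2, and $z$ is a filler in eighth 7. The tournament satisfies the following rules and is otherwise arbitrary.
\begin{enumerate}
\item A token of level $\ell$ beats one of level $\ell-1$ exactly when they do not clash. If the levels differ by two or more, the lower level wins.
\item Tokens beat pawns, except that each minder beats its own token.
\item Sweepers beat tokens and pawns.
\item Fillers beat sweepers, pawns and weak tokens. Strong tokens beat all fillers except $z$.
\item Team $v'$ beats $v$ and loses to all other fillers. Team $v$ beats all fillers except $v'$. Team $z$ beats everyone except $v$.
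\end{enumerate}

\noindent\emph{Facts about every play.}
Team $v$ drops at stage 1, so $z$ wins the upper bracket and the champion is $v$ or $z$. If a token wins its first game, its minder, if any, drops into eighth 0. So, after stage 1, a token defeats every pawn that it meets in the upper bracket or in the lower half made up of eighths 4 to 7.

Consider a game of a row at a stage $r>h$, off the spine. It draws on an interval of pods $[a2^{r-h},(a+1)2^{r-h})$ with $a\ge1$. This interval contains at most one power of two, so at most one of the two teams is a token, and the loser is a pawn. Tokens therefore enter a column only in the major games on its spine. All other teams in a column are pawns or fillers other than $z$.

The tokens of levels 0 and 1 in a row meet at stage $h+1$. The token of level 0 loses, drops, and defeats a filler. Each column spine is thus held by a token of level 0 after stage $h+1$. A strong holder can be displaced only in a major game, and only by a token whose level is at most one higher. Hence, for $0\le\ell\le T$, the holder after stage $h+\ell+1$ is a token of level at most $\ell$. Say that a column \emph{clears} if its holder after stage $h+T+1$ has level $T$.

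\smallskip\noindent\emph{From a manipulation to a homomorphism.}
Suppose that some column does not clear, so that its holder is strong. After stage $h+T+1$, and up to stage $n-1$, only fillers other than $z$ drop into eighths 4 to 7. At stage $h+T+2$, every strong holder survives and every weak holder is eliminated by a filler. The columns meet one another only after this stage. From then on, every token in this half is strong, and any game there involving a token is won by a token. So a strong token reaches $L(n-1,1)$. Team $v$ would have to defeat it in the minor game of stage $n$, and cannot.

If $v$ is champion, every column therefore clears, and the level of each holder rises by exactly one at each stage. Thus, for $0\le\ell\le T$, the loser of the spine game of row $i$ at stage $h+\ell+1$ is a token $t(i,\ell)$ of level $\ell$. For $\ell\ge1$, it defeats the previous holder of its column, so these two do not clash. It must also have won the spine game of its row at stage $h+\ell$, whose loser was $t(i,\ell-1)$, so it does not clash with that token either.

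It follows that, for $2\le\ell\le T$, the label of $t(i,\ell)$ is $(\varphi(i),\psi(\sigma_\ell(i)))$ for some maps $\varphi$ and $\psi$ that do not depend on $\ell$. Level 2 gives $\varphi=\psi$. Each edge $ij$ of $H$ has $\sigma_\ell(i)=j$ for some $\ell$, so $\varphi(i)\varphi(j)$ is an edge of $F$.

\smallskip\noindent\emph{From a homomorphism to a manipulation.}
Given a homomorphism $\varphi$, choose in each row $i$ and each level $2\le\ell\le T$ the token labelled $(\varphi(i),\varphi(\sigma_\ell(i)))$, and reverse the edge from its minder to it. All other labelled tokens drop into eighth 0 at stage 1. The chosen and unlabelled tokens win their pods and reach their spines. No two of them clash, so each defeats its predecessor in its row, and those of levels $1,\dots,T$ then defeat their predecessors in their columns. All columns clear, and the only tokens left in the upper bracket are weak.

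At most one strong token emerges from lower eighth 0. If one does, it loses the minor game of stage $n-2$ to a sweeper from eighth 1. So no strong token survives stage $n-2$, and up to then $v$ meets only fillers. Team $v'$ loses its upper game at stage 2, drops into eighth 3, and is eliminated at once. Hence, after stage 1, $v$ meets neither $v'$ nor a strong token. It wins all its remaining games.\qed
\end{proof}

\begin{theorem}\label{thm:dehard}
When the link functions are part of the input, constructive and destructive manipulation of double elimination cups are NP-complete. Under ETH, they cannot be decided in time $f(w)m^{o(w)}$, where $w$ is the width.
\end{theorem}

\begin{proof}
We apply Lemma \ref{lem:hom}, adding isolated vertices to $H$ to reach a power of two. For NP-hardness, let $H$ have maximum degree four and let $F$ be a triangle. Then $m=O(K)$, and homomorphisms are 3-colourings. For the second claim, let $H$ be the complete graph on $k$ vertices, so that a homomorphism exists exactly when $F$ has a $k$-clique. Then $m=2^{O(k)}q^2$, and $w\le16K\le32k$ by Lemma \ref{lem:blocks}. An algorithm with the stated running time would decide $k$-clique in time $f'(k)q^{o(k)}$ for some computable $f'$.\qed
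\end{proof}

\subsection{Small Coalitions}

For a coalition of size $c$, Russell and Walsh examine $m^{O(c)}$ cases, both for double elimination and for ranked reseeding. Far fewer are needed, because a team that throws games soon leaves the competition.

\begin{theorem}
For a coalition of size $c$, we can decide whether a constructive or destructive manipulation exists, and find a smallest one, in $O(m(\log_2m+1)^c)$ time under ranked reseeding. For double elimination with any link functions, the time is $O(m(2\log_2m+2)^{2c})$. Both problems are fixed-parameter tractable in $c$.
\end{theorem}

\begin{proof}
Under reseeding, a member throws at most one of its at most $n$ games, so it has $n+1$ choices. In double elimination, it throws at most two of its at most $2n+1$ games, so it has at most $(2n+2)^2$ choices. These choices determine the play, which we simulate in $O(m)$ time. For edge manipulation, we discard plays in which a rematch has a different result, and count each reversed edge once. Finally, $x^c\le c!\,e^x$ for $x\ge0$ shows that both bounds are at most $2^{O(c\log(c+1))}m^2$.\qed
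\end{proof}

\section{Conclusions and Open Problems}

Cups are easy to manipulate because their games form a tree. We extended this to fixed competitions with events of bounded size and graphs of bounded treewidth. Unless P${}={}$NP, no other minor-closed class of graphs is tractable. For large coalitions, double elimination is polynomial with link functions of bounded width and NP-complete with arbitrary ones, and ranked reseeding is NP-complete.

Several cases remain. Our reductions for reseeding and double elimination use tournaments with cycles. We do not know the complexity when the tournament is transitive, and in particular when the better ranked team always wins a fair game. Link functions with $O(\log m)$ blocks can be handled in quasi-polynomial time by Theorem \ref{thm:de}, and it would be useful to know which specific designs of unbounded width allow a polynomial algorithm. Finally, we do not know whether reseeding or double elimination can be manipulated in time $2^{O(c)}m^{O(1)}$.

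\begin{thebibliography}{99}

\bibitem{aziz} H. Aziz, S. Gaspers, S. Mackenzie, N. Mattei, P. Stursberg and T. Walsh. Fixing a balanced knockout tournament. In \emph{Proc.\ AAAI}, 2014.

\bibitem{btt} J. Bartholdi, C. Tovey and M. Trick. The computational difficulty of manipulating an election. \emph{Social Choice and Welfare}, 6:227--241, 1989.

\bibitem{bb} U. Bertel\`e and F. Brioschi. \emph{Nonserial Dynamic Programming}. Academic Press, 1972.

\bibitem{bs} S. Buss and M. Soltys. Unshuffling a square is NP-hard. \emph{Journal of Computer and System Sciences}, 80(4):766--776, 2014.

\bibitem{cmz} J. Chaudhary, H. Molter and M. Zehavi. Adaptive manipulation for coalitions in knockout tournaments. In \emph{Proc.\ AAAI}, 2025. arXiv:2412.11799.

\bibitem{chen} J. Chen, X. Huang, I. Kanj and G. Xia. Strong computational lower bounds via parameterized complexity. \emph{Journal of Computer and System Sciences}, 72(8):1346--1367, 2006.

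\bibitem{csl} V. Conitzer, T. Sandholm and J. Lang. When are elections with few candidates hard to manipulate? \emph{Journal of the ACM}, 54(3), 2007.

\bibitem{gjs} M. Garey, D. Johnson and L. Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoretical Computer Science}, 1:237--267, 1976.

\bibitem{gss} M. Grohe, T. Schwentick and L. Segoufin. When is the evaluation of conjunctive queries tractable? In \emph{Proc.\ STOC}, 2001.

\bibitem{karp} R. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem{korhonen} T. Korhonen. A single-exponential time 2-approximation algorithm for treewidth. In \emph{Proc.\ FOCS}, 2021.

\bibitem{mattei} N. Mattei, J. Goldsmith, A. Klapper and M. Mundhenk. On the complexity of bribery and manipulation in tournaments with uncertain information. \emph{Journal of Applied Logic}, 13(4), 2015.

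\bibitem{rv} R. Rizzi and S. Vialette. On recognizing words that are squares for the shuffle product. In \emph{Proc.\ CSR}, 2013.

\bibitem{rs} N. Robertson and P. Seymour. Graph minors. V. Excluding a planar graph. \emph{Journal of Combinatorial Theory, Series B}, 41:92--114, 1986.

\bibitem{rw} T. Russell and T. Walsh. Manipulating tournaments in cup and round robin competitions. In \emph{Proc.\ Algorithmic Decision Theory}, 2009. arXiv:0911.1582.

\bibitem{sw} I. Stanton and V. Vassilevska Williams. The structure, efficacy, and manipulation of double-elimination tournaments. \emph{Journal of Quantitative Analysis in Sports}, 9(4), 2013.

\end{thebibliography}

\end{document}
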